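# Over-Fitting in Joinpoint Regression: The Weighted BIC Is Inconsistent and the Permutation Test Is Asymptotically Exact

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of joinpoints in a continuous segmented line regression is commonly chosen by a weighted Bayes Information Criterion (BIC) or by a residual permutation test. We study both methods by describing how least squares uses joinpoints that it does not need. First, we find the null limit law of the likelihood ratio for κ against κ + 1 joinpoints, for every κ, together with the location of the superfluous joinpoint. It converges to each true joinpoint with limiting probability 1/(κ + 3). Second, we deduce that the weighted BIC is inconsistent on an open set of regression functions, even with normal errors and even though its penalty lies between those of BIC₂ and BIC₃. With three true joinpoints, its limiting over-fitting probability can be 1/6. Third, we prove that the permutation test has asymptotically exact level against any fixed number of additional joinpoints, for all error densities with an exponential moment and finite Fisher information. The proof does not require a limit law for the test statistic, whose order of magnitude can depend on the error distribution.

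**Keywords:** Bayes Information Criterion; Darling–Erdős theorem; Joinpoint regression; Model selection; Permutation test

## 1 Introduction

The number of change-points in a regression function can be chosen by minimizing an information criterion or by running a sequence of tests. For continuous piecewise linear trends, known as joinpoint models, both approaches are implemented in the Joinpoint program of the U.S. National Cancer Institute, a standard tool for the analysis of disease trends. The program long used a permutation test by default, and recent versions use a weighted BIC. These two methods are the subject of this paper.

Let $RSS_k$ be the residual sum of squares with $k$ joinpoints, and let

$$BIC_d(k)=\log(RSS_k/n)+dk\,\frac{\log n}{n}.$$

Yao (1988) proved consistency of such a criterion for changes in a normal mean. Liu et al. (1997) treated segmented regression with a penalty of larger order, as did Do et al. (2026) for multidimensional changes in slope. Kim and Kim (2016) proved that $BIC_4$ is consistent for discontinuous segmented lines and gave numerical support for $BIC_3$ in the continuous case. For changes in slope with normal errors of known variance, Zheng et al. (2019) showed that any coefficient $d>2$ suffices. Since a light penalty does better for small effects, Kim and Kim (2016) proposed weighting the criteria according to effect size. Kim et al. (2023) carried this out by mixing $BIC_2$ and $BIC_3$ with a weight computed from partial coefficients of determination.

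On the testing side, Feder (1975b) showed that chi-square theory fails when the fitted model has too many segments. For a null hypothesis with no change, Knowles and Siegmund (1989) developed tail approximations for the broken line statistic. Jarušková (1998) and Hušková and Steinebach (2000) obtained limits of the type of Darling and Erdős (1956) for the onset of a trend. Bai (1999) tested $\kappa$ against $\kappa+1$ discontinuous changes when each segment must contain a fixed fraction of the sample. We know of no corresponding law for a joinpoint model with $\kappa\ge1$ and without such trimming.

Kim et al. (2000) avoided the unknown null law by permuting residuals, in the manner of Freedman and Lane (1983). They stated that the level is asymptotically correct, appealing to the approximate exchangeability of residuals. Kim et al. (2009) gave conditions for consistency of the resulting selector. Approximate exchangeability does not by itself determine the level, because the statistic diverges and may be driven by a few observations. The usual remedy is to show that the statistic and its permuted version have the same limit law, as in Antoch and Hušková (2001). With several superfluous joinpoints no such law is available, and we know of no earlier proof of exactness.

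In Section 2 we determine the joint limit law of the likelihood ratio and the position of one superfluous joinpoint. In Section 3 we show that this joinpoint can erase the weight of the strongest true change, which makes the weighted BIC inconsistent. In Section 4 we prove exactness of the permutation test. Section 5 discusses the scope of the results, and the lemmas are proved in the Appendix.

## 2 Likelihood Ratio and Location: One Superfluous Joinpoint

Let $x_i=i/n$ and

$$y_i=f(x_i)+\epsilon_i,\qquad f(x)=\beta_0+\beta_1x+\sum_{j=1}^{\kappa}\delta_j(x-\tau_j)^+, \tag{1}$$

where $0=\tau_0<\tau_1<\dots<\tau_{\kappa+1}=1$ and every $\delta_j\neq0$. The function $f$ and an upper bound $K>\kappa$ are fixed.

**Assumption 1.** The errors are independent and identically distributed, with mean zero, variance $\sigma^2>0$, and $Ee^{a|\epsilon_1|}<\infty$ for some $a>0$.

This assumption is in force throughout. We call the joinpoints of a fitted function its *knots*. All results hold for either of the following sets of admissible knots.

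- *Free search:* any $x_2\le t_1<\dots<t_k\le x_{n-1}$.
- *Grid search:* design points such that successive terms of $x_1,t_1,\dots,t_k,x_n$ are at least $\ell$ steps apart, with $\ell\ge1$ fixed.

Let $M_k$ consist of the functions of the form (1) with $k$ admissible knots and arbitrary, possibly zero, coefficients. Functions are identified with their vectors of values at the design points, and $\|\cdot\|$ is the Euclidean norm. Then $RSS_k=\min_{g\in M_k}\|y-g\|^2$.

The minimum is also attained under free search. For $t\in[x_i,x_{i+1}]$, the vector $(x-t)^+$ is a convex combination of $(x-x_i)^+$ and $(x-x_{i+1})^+$, so $M_k$ is a finite union of polyhedral cones. We fix a measurable choice of minimizer.

In the lemmas and proofs we take $\sigma=1$ and put

$$L=\log n,\qquad w=n^{-1/3}L^2,\qquad W=wL^{20}.$$

We write $\tilde O(a_n)$ for $O(a_nL^C)$ with some constant $C$, and "w.h.p." for "with probability tending to one". Define

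$$\Lambda_e(h)=2\langle e,h\rangle-\|h\|^2,\qquad G_k(e)=\max_{g\in M_k}\Lambda_e(g-f).$$

The data $f+e$ then have $RSS_k=\|e\|^2-G_k(e)$.

Let $\mathcal L$ be the set of piecewise affine vectors, not necessarily continuous, with at most $10K+10$ pieces. Put

$$|e|_*=\sup\{|\langle e,h\rangle|:h\in\mathcal L,\ \|h\|=1\}.$$

Call $e$ *regular* if $|e|_*=O(L^2)$, and call $g$ *near* $f$ if $\|g-f\|=O(L^2)$. All bounds below are uniform once the constants in these two definitions are fixed. By Lemma A.2, $|\epsilon|_*\le L^2$ w.h.p.

If $e$ is regular, $h-h'\in\mathcal L$, and $h,h'$ have norm $O(L^2)$, then

$$|\Lambda_e(h)-\Lambda_e(h')|\le CL^2\|h-h'\|. \tag{2}$$

For $k\ge\kappa$, rounding the true joinpoints gives an element of $M_k$ within $O(n^{-1/2})$ of $f$. Also $\Lambda_e(h)\le2|e|_*\|h\|-\|h\|^2$ for $h\in\mathcal L$. Hence, for regular $e$, only functions near $f$ compete in $G_k(e)$.

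Let $V$ be the space of functions that are affine on each $(\tau_j,\tau_{j+1}]$, with jumps allowed. Let $P$ be the orthogonal projection onto $V$. For $t$ inside a segment, put

$$V_t=V+\operatorname{span}\{(x-t)^+\},\qquad u_t=\frac{(I-P)(x-t)^+}{\|(I-P)(x-t)^+\|},\qquad d_t=\min_{0\le j\le\kappa+1}|t-\tau_j|.$$

An admissible knot is *remote* if its distance from each of $\tau_1,\dots,\tau_\kappa$ is at least $W$. When $\kappa=0$, every knot is remote.

**Lemma 1.** Let $\kappa\le k\le K$, and let $g\in M_k$ be near $f$.

(a) For $1\le j\le\kappa$, $g$ has a knot within $o(w)$ of $\tau_j$.

(b) Let $\|v\|=O(L^2)$. If $v\in V$, some $g'\in M_k$ satisfies $\|g'-g-v\|=\tilde O(n^{-1/6})$. If $t$ is a remote knot of $g$ and $v\in V_t$, some $g'\in M_k$ with knot $t$ satisfies $\|g'-g-v\|\le C(L^{-10}\|v\|+n^{-1/2})$.

(c) If $k=\kappa$, then $g-f$ is within $\tilde O(n^{-1/6})$ of $V$. If $k=\kappa+1$ and $g$ has a remote knot $t$, then $g-f$ is within $O(L^{-8})$ of $V_t$.

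**Lemma 2.** Let $e$ be regular. Then $G_k(e)\le-cn$ for $k<\kappa$, and $G_\kappa(e)=\|Pe\|^2+\tilde O(n^{-1/6})$. Uniformly in remote $t$,

$$\sup\{\Lambda_e(g-f):g\in M_{\kappa+1}\text{ has knot }t\}=\|Pe\|^2+\langle e,u_t\rangle^2+O(L^{-6}).$$

The formula for $G_\kappa$ is a quantitative form of the linearization of Feder (1975a).

**Lemma 3.** Each of the following is at most $O_p(\sqrt{\log L})$:

(a) the supremum of $\Lambda_\epsilon(g-f)$ over $g\in M_k$ near $f$, $k\le K$, having no remote knot and at most two knots within $W$ of each of $\tau_1,\dots,\tau_\kappa$;

(b) the supremum of $\langle\epsilon,u_t\rangle^2$ over remote $t$ with $d_t\le L^4/n$.

**Lemma 4.** For each $n$, on a suitable probability space, there are independent centered stationary Gaussian processes $X_0,\dots,X_\kappa$ with covariance $(3e^{-|s|/2}-e^{-3|s|/2})/2$ at lag $s$, such that

$$\langle\epsilon,u_t\rangle=X_j\Big(\log\frac{t-\tau_j}{\tau_{j+1}-t}\Big)+O_p(1/L)$$

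uniformly in $t\in(\tau_j,\tau_{j+1})$ with $d_t\ge L^4/n$.

In the least squares fit with $\kappa+1$ knots, let $\hat t$ be the knot farthest from $\{\tau_1,\dots,\tau_\kappa\}$, or the only knot if $\kappa=0$. Let $\tau_J$ be the point of $\{\tau_0,\dots,\tau_{\kappa+1}\}$ closest to $\hat t$.

**Theorem 1.** Under Assumption 1, for every real $z$,

$$P\Big(n\log\frac{RSS_\kappa}{RSS_{\kappa+1}}-2\log\log n\le z\Big)\to\exp\Big(-\frac{\kappa+3}{\sqrt3\,\pi}e^{-z/2}\Big). \tag{3}$$

Moreover, $\hat t-\tau_J\to0$ in probability, and

$$P(J=j)\to\begin{cases}1/(\kappa+3),&1\le j\le\kappa,\\ 3/(2\kappa+6),&j=0\text{ or }j=\kappa+1.\end{cases}$$

Given $J=j$, the exponent $-\log|\hat t-\tau_j|/\log n$ is asymptotically uniform on $(0,1/3)$ in the first case and on $(0,1)$ in the second. The pair formed by $J$ and this exponent is asymptotically independent of the statistic in (3).

**Proof.** We use the following consequence of the Poisson limit for high level crossings (Leadbetter et al., 1983, Chapters 8, 9 and 11). Let $X$ be a centered stationary Gaussian process whose covariance decays exponentially and equals $1-\lambda s^2/2+o(s^2)$ near zero. Take finitely many disjoint intervals with lengths $(c_i+o(1))L$. Then the maxima of $X^2-2\log L$ over these intervals are asymptotically independent, with limiting distribution functions

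$$\exp\{-c_i(\sqrt\lambda/\pi)e^{-z/2}\}. \tag{4}$$

The processes in Lemma 4 have $\lambda=3/4$.

Consider the remote $t$ with $d_t\ge L^4/n$. In the time scale of Lemma 4, a half segment ending at 0 or 1 has length $(1+o(1))L$. Each of the $2\kappa$ half segments ending at a true joinpoint has length $\log(1/W)+O(1)=(1/3+o(1))L$. The total length is $(2+2\kappa/3+o(1))L$.

Under grid search, the admissible points have spacing $O(L^{-4})$ in this scale. The derivatives $X_j'$ are continuous stationary Gaussian processes, so their maxima over the range are $O_p(L)$. Restriction to the grid therefore changes the maxima of $X_j^2$ by $o_p(1)$.

By Lemma 4 and (4), the maximum of $\langle\epsilon,u_t\rangle^2-2\log L$ over these $t$ has the limit in (3). Since $\|P\epsilon\|=O_p(1)$, Lemmas 1(a), 2 and 3 show that every other fit in $M_{\kappa+1}$ gains at most $O_p(\sqrt{\log L})$. Thus w.h.p. $\hat t$ is among these $t$ and maximizes $\langle\epsilon,u_t\rangle^2$ up to $o(1)$, and

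$$RSS_\kappa-RSS_{\kappa+1}=\langle\epsilon,u_{\hat t}\rangle^2+o_p(1).$$

As $RSS_\kappa/n=1+O_p(n^{-1/2})$, (3) follows.

Finally, divide the half segments into finitely many intervals according to the value of $-\log d_t/L$. Among independent variables with laws (4), the index of the largest has probabilities proportional to $c_i$ and is independent of the largest value. Ties have probability zero. This proves the remaining statements. ∎

## 3 Selection Methods and Inconsistency: Weighted BIC

Let $t_1<\dots<t_k$ be the fitted knots, with $t_0=0$ and $t_{k+1}=1$. Regress the observations in $(t_{i-1},t_{i+1}]$ on $1$ and $x$. Let $R_i^2$ be the proportional reduction in the residual sum of squares when $(x-t_i)^+$ is added, with $0/0=0$. For continuous symmetric functions $\Phi_k:[0,1]^k\to[0,1]$, define

$$WBIC(k)=\{1-\mathrm{wt}(k)\}BIC_2(k)+\mathrm{wt}(k)BIC_3(k),\qquad \mathrm{wt}(k)=\Phi_k(R_1^2,\dots,R_k^2). \tag{5}$$

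The choice $\Phi_k=\max$ is the weighted BIC of Kim et al. (2023). Let $\hat\kappa$ minimize (5) over $0\le k\le K$.

For $1\le j\le\kappa$, put $a_j=\tau_j-\tau_{j-1}$, $b_j=\tau_{j+1}-\tau_j$ and

$$\rho_j=\frac{\delta_j^2a_j^3b_j^3}{\delta_j^2a_j^3b_j^3+3\sigma^2(a_j+b_j)^4}.$$

Let $\rho=(\rho_1,\dots,\rho_\kappa)$ and $\rho^{(0)}=(\rho,0)$. For $j\ge1$, obtain $\rho^{(j)}$ from $\rho$ by replacing $\rho_j$ with two zeros. Set

$$\Delta_j=2+(\kappa+1)\Phi_{\kappa+1}(\rho^{(j)})-\kappa\Phi_\kappa(\rho),\qquad p^*=\frac{3\cdot1\{\Delta_0<0\}+\#\{j\ge1:\Delta_j<0\}}{\kappa+3}.$$

**Theorem 2.** Under Assumption 1, for every $K>\kappa$,

$$P(\hat\kappa<\kappa)\to0,\qquad\liminf_{n\to\infty}P(\hat\kappa>\kappa)\ge p^*.$$

If $K=\kappa+1$ and no $\Delta_j$ is zero, then $P(\hat\kappa>\kappa)\to p^*$.

In particular, let $\Phi_k=\max$ and $\kappa\ge2$, and let $\rho_{(1)}\ge\rho_{(2)}$ be the two largest entries of $\rho$. Then $p^*=1/(\kappa+3)$ if

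$$\kappa\rho_{(1)}-(\kappa+1)\rho_{(2)}>2, \tag{6}$$

and $p^*=0$ otherwise. For every $\kappa\ge3$, the weighted BIC is therefore inconsistent on a nonempty open set of parameters.

**Proof.** For $k<\kappa$, Lemma 2 gives $\log(RSS_k/RSS_\kappa)\ge c>0$ w.h.p. The penalties tend to zero, so $P(\hat\kappa<\kappa)\to0$.

Consider either regression used to define $R_i^2$. By regularity and the law of large numbers, its residual sum of squares is $n(t_{i+1}-t_{i-1})$, plus the squared distance of $f$ from the regressors on that window, plus $o_p(n)$. This holds uniformly in the knots. There are two relevant limits.

- If $(t_{i-1},t_i,t_{i+1})\to(\tau_{j-1},\tau_j,\tau_{j+1})$, the squared distance is $o(n)$ for the larger regression. By (A.2), it is $n\delta_j^2a_j^3b_j^3/\{3(a_j+b_j)^3\}+o(n)$ for the smaller one. Hence $R_i^2\to\rho_j$.
- If the window converges to a single true segment, both squared distances are $o(n)$. Hence $R_i^2\to0$.

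By Lemma 1(a), $\mathrm{wt}(\kappa)\to\Phi_\kappa(\rho)$ in probability. Now apply Theorem 1 to the fit with $\kappa+1$ knots. If $J=j\in\{1,\dots,\kappa\}$, two knots converge to $\tau_j$, and the window of each converges to a single true segment. The coefficients $R_i^2$ therefore converge to $\rho^{(j)}$. If $J\in\{0,\kappa+1\}$, they converge to $\rho^{(0)}$, up to order.

Put $\Delta_{\kappa+1}=\Delta_0$. The likelihood ratio statistic is $O_p(\log L)$, so

$$\frac nL\{WBIC(\kappa+1)-WBIC(\kappa)\}=\Delta_J+o_p(1).$$

The limit law of $J$ gives the general assertions.

For the maximum, $\Delta_j=2+\rho_{(1)}>0$ unless $j\ge1$ and $\rho_j$ is the unique largest entry. In that case $\Delta_j=2+(\kappa+1)\rho_{(2)}-\kappa\rho_{(1)}$, which gives (6). Each $\rho_j$ ranges over $(0,1)$ as $\delta_j$ varies, so (6) can hold for every $\kappa\ge3$. ∎

**Remark 1.** Take $\tau_j=j/4$ for $j=1,2,3$ and slope changes $(10\sigma,100\sigma,10\sigma)$. Then $\rho_j=\delta_j^2/(\delta_j^2+768\sigma^2)$, and the left side of (6) is about $2.33$. The limiting over-fitting probability is at least $1/6$, and it equals $1/6$ when $K=4$. Strengthening the middle change does not help. Using the minimum as the weight is worse, since $p^*=1$ whenever $\kappa\min_j\rho_j>2$.

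**Remark 2.** The failure occurs because one new knot lowers the charge for all the old ones. It is removed by replacing $k\,\mathrm{wt}(k)$ in the penalty with $\sum_{i\le k}\mathrm{wt}(i)$. Call the resulting criterion $CBIC$. Both $CBIC-BIC_2$ and $BIC_3-CBIC$ are nondecreasing in $k$. Taking smallest minimizers, we get $\hat\kappa_{BIC_3}\le\hat\kappa_{CBIC}\le\hat\kappa_{BIC_2}$ for every data set. Thus $CBIC$ is consistent whenever its two components are.

## 4 Selection Methods and Exactness: Permutation Test

To test $k_0$ against $k_1$ joinpoints, where $k_0<k_1\le K$, let

$$T(y)=n(RSS_{k_0}-RSS_{k_1})/RSS_{k_0}.$$

This is an increasing function of the usual $F$ statistic. Let $\hat f$ be the fit with $k_0$ knots. Draw independent uniform permutations $\Pi_1,\dots,\Pi_B$, with $B$ fixed, and put $y^b=\hat f+\Pi_b(y-\hat f)$. Both models are refitted to each $y^b$. The p-value of Kim et al. (2000) is

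$$p_n=\frac{1+\#\{b:T(y^b)\ge T(y)\}}{B+1}.$$

**Assumption 2.** The errors have an absolutely continuous density $q$ with $\int(q')^2/q<\infty$.

In the next three lemmas, $k_0=\kappa$, $k=k_1$, and $\Pi$ is a uniform permutation independent of $\epsilon$. Put

$$U(e)=G_k(e)-\|Pe\|^2,\qquad\eta=n^{-1/7}.$$

We compare the test with an exact test that permutes the errors, and then rule out near ties. Comparison with an exact test under a no-ties condition appears in Canay et al. (2017). Anti-concentration is used in place of a limit law by Chernozhukov et al. (2015). The main work here is to prove anti-concentration for a non-Gaussian statistic that is compared with a permutation of itself.

**Lemma 5.** W.h.p.,

$$T(y)=U(\epsilon)+\tilde O(n^{-1/6}),\qquad T(\hat f+\Pi(y-\hat f))=U(\Pi\epsilon)+\tilde O(n^{-1/6}).$$

For a unit vector $u\perp V$ and $s>0$, call $e$ *steep* for $(u,s)$ if

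$$\max\{G_k(e+su),G_k(e-su)\}\ge G_k(e)+4\eta.$$

**Lemma 6.** There is a nonrandom family $\mathcal F$ of $\tilde O(n^{1/100})$ such pairs, with $\sum_{(u,s)\in\mathcal F}\sqrt s\to0$, such that w.h.p. $\epsilon$ is steep for some pair in $\mathcal F$.

**Lemma 7.** Under Assumptions 1 and 2, $P(|U(\epsilon)-U(\Pi\epsilon)|\le\eta)\to0$.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold.

(a) If $k_0=\kappa<k_1$, then $p_n$ converges in law to the uniform distribution on $\{1/(B+1),2/(B+1),\dots,1\}$.

(b) If $k_0<\kappa\le k_1$, then $p_n=1/(B+1)$ w.h.p.

**Proof.** (a) The variables $U(\epsilon),U(\Pi_1\epsilon),\dots,U(\Pi_B\epsilon)$ are exchangeable. By Lemma 7, w.h.p. any two of them differ by more than $\eta$. The rank of the first is therefore asymptotically uniform. By Lemma 5, w.h.p. $T(y),T(y^1),\dots,T(y^B)$ have the same ranks.

(b) Lemma 2 gives $T(y)\ge cn$ w.h.p. To bound $T(y^b)$, we first bound the residuals.

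The vector $\hat f$ is the projection of $y$ onto a space of linear splines whose knots are design points. Under free search, take the span of the affine functions and the cone generators with positive coefficients in $\hat f$. The triangular basis functions $H$ of such a space sum to one, and direct summation gives $3\sum_iH(x_i)^2\ge2\sum_iH(x_i)$. The normal equation for the coefficient of largest absolute value then gives the classical bound $\|\hat f\|_\infty\le3\|y\|_\infty$.

Thus w.h.p. $z=y-\hat f$ has sum zero, $\|z\|_\infty=O(L^2)$ and $\|z\|^2\ge cn$. For the data $y^b$,

$$RSS_{k_0}\le\|z\|^2,\qquad RSS_{k_1}\ge\|z\|^2-|\Pi_bz|_*^2.$$

Lemma A.2 now gives $T(y^b)=O(L^8)$ w.h.p. ∎

The sequential procedure of Kim et al. (2000) starts at $(k_0,k_1)=(0,K)$. It raises $k_0$ by one after a rejection and otherwise lowers $k_1$ by one, until the two meet at a value $\tilde\kappa$.

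**Corollary.** Suppose that Assumptions 1 and 2 hold, and that each test has a fixed level between $1/(B+1)$ and $\alpha/(K-k_0)$. Then $P(\tilde\kappa<\kappa)\to0$ and $\limsup P(\tilde\kappa>\kappa)\le\alpha$.

**Proof.** By Theorem 3(b), the procedure reaches $(\kappa,K)$ w.h.p. It can then over-fit only if one of the $K-\kappa$ tests with $k_0=\kappa$ rejects. Apply Theorem 3(a). ∎

**Remark 3.** Laplace errors satisfy both assumptions. Three superfluous knots can add a triangle covering a fixed number of design points at any of $cn$ disjoint positions. With Laplace errors, the best such triangle gains at least $cL^2$ w.h.p. For $K\ge\kappa+3$, every $BIC_d$ therefore over-fits w.h.p., whereas the permutation procedure keeps its nominal error bound.

## 5 Discussion

A superfluous joinpoint migrates to an end of the range or to a true joinpoint, and each end attracts it 3/2 times as often as each true joinpoint. Effect sizes computed from adjacent fitted segments can therefore collapse under over-fitting. This makes the weighted BIC inconsistent, and Remark 2 gives a repair. The permutation test reproduces the behavior of superfluous knots closely enough to be exact, without knowledge of the error law.

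The results concern a fixed regression function, equally spaced design points and independent, identically distributed errors. They are not uniform as slope changes shrink, and Theorem 3 does not cover discrete errors. For $K>\kappa+1$, Theorem 2 gives only a lower bound. Convergence in Theorem 1 should be expected to be slow. We report no simulations and do not offer its probabilities as approximations for short series.

We have given the weight of Kim et al. (2023) from recollection and have not checked it against that paper or the program. Theorem 2 applies to every criterion of the form (5).

## Appendix: Proofs of Lemmas

For $t$ inside a segment, let $r_t$ equal $|x-t|$ on the part of that segment between $t$ and its nearer end, and zero elsewhere. Then $r_t-(x-t)^+\in V$, so $u_t$ is the normalization of $(I-P)r_t$.

**Lemma A.1.** (a) If $h$ is affine on a subinterval of $[0,1]$ of length $s\ge4/n$, then on that interval

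$$|h|\le C\|h\|(ns)^{-1/2},\qquad|h'|\le C\|h\|(ns^3)^{-1/2}. \tag{A.1}$$

A triangle with base $s\ge4/n$ and height $a$ has squared norm at least $cnsa^2$.

(b) If $z$ is supported on an interval of length $s\ge1/n$, then $\|Pz\|\le C\sqrt s\,\|z\|$.

(c) There is a nonrandom set of $O(L)$ unit vectors orthogonal to $V$ such that every $u_t$ with $t$ remote has inner product at least $1/2$ with one of them.

**Proof.** For (A.1), expand $h$ about the mean of the design points in the interval. A triangle has at least half its height on half its base, which gives the last claim in (a). Part (b) holds because unit vectors in $V$ have entries $O(n^{-1/2})$.

For (c), first note that $\|(I-P)r_t\|^2\ge cnd_t^3$. If $d_t\ge4/n$, this follows from (A.1), because the slope changes by one at $t$. Otherwise it follows from (b) and $\|r_t\|^2\ge cnd_t^3$, which holds by admissibility.

If $t,t'$ are in the same half segment and $|t-t'|\le d_t$, then $\|r_t-r_{t'}\|\le C|t-t'|\sqrt{nd_t}$. Hence $\|u_t-u_{t'}\|\le C|t-t'|/d_t$. Since $d_t\ge1/n$, a sufficiently fine geometric net in each half segment proves (c). ∎

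**Lemma A.2.** W.h.p. $|\epsilon|_*\le L^2$. Uniformly in nonrandom $z$ with sum zero, w.h.p. $|\Pi z|_*\le L^2\|z\|_\infty$.

**Proof.** For each interval of indices, choose an orthonormal basis of the affine vectors supported there. There are $O(n^2)$ basis vectors in all, and $|e|_*$ is at most a constant times the largest absolute inner product of $e$ with one of them. Bernstein's inequality and a union bound make this $O_p(L)$ for $e=\epsilon$.

By Hoeffding's (1963) inequality for sampling without replacement, a sum of $m$ consecutive entries of $\Pi z$ exceeds $L\sqrt m\|z\|_\infty$ in absolute value with probability at most $2e^{-L^2/2}$. A unit affine vector on $m$ indices has supremum and variation $O(m^{-1/2})$. A union bound and summation by parts finish the proof. ∎

### Proof of Lemma 1

(a) If $g$ has no knot within $s$ of $\tau_j$, then $g-f$ has slope change $-\delta_j$ there. For $s\ge4/n$ smaller than the segment lengths, (A.1) gives $|\delta_j|\le C\|g-f\|(ns^3)^{-1/2}$. Thus $s=O(n^{-1/3}L^{4/3})=o(w)$.

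In (b) and (c), let $s$ be a small constant for the statements about $V$, and let $s=W$ for those about $V_t$.

(b) Affine functions and multiples of $(x-t)^+$ can be added to $g$ exactly. What remains of $v$ is a sum of terms

$$\{a+b(x-t_j)\}1\{x>\tau_j\},$$

where $t_j$ is a knot supplied by (a). By (A.1),

$$|a|+w|b|\le m:=C\|v\|(ns)^{-1/2}=o(w).$$

Suppose that $g$ has two knots within $w$ of $\tau_j$. The divided difference of their hinge functions rises from 0 to 1 between them. Add $a$ times this function, and add $b(x-t_j)^+$.

Otherwise $t_j$ is the only such knot. Apply (A.1) at distances between $w/2$ and $w$ on both sides of $\tau_j$. It shows that the coefficient $c_j$ of this knot is $\delta_j+O(1/L)$. Replace $c_j(x-t_j)^+$ by

$$(c_j+b)(x-t_j')^+,\qquad t_j'=t_j-a/(c_j+b).$$

The knot moves by $o(w)$. Under grid search, round it to a design point. This preserves admissibility and costs $O(n^{-1/2})$ in norm.

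In both cases, apart from rounding, the error is $O(m)$ and is supported within $w$ of $\tau_j$. Its norm is $O(\|v\|\sqrt{w/s})$, as required.

(c) Exactly one knot $t_j$ is close to each $\tau_j$. Replace $c_j(x-t_j)^+$ by $c_j(x-t_j)1\{x>\tau_j\}$. The result lies in $V$ or $V_t$, as does $f$. Apply (A.1) to $g-f$ at distances between $s/2$ and $s$ from $\tau_j$, and extrapolate to $\tau_j$. This bounds the new jump $|c_j(\tau_j-t_j)|$ by $CL^2(ns)^{-1/2}$. The modification is bounded by this jump and is supported within $w$ of $\tau_j$. Its norm is $O(L^2\sqrt{w/s})$. ∎

### Proof of Lemma 2

If $k<\kappa$, every $g\in M_k$ has no knot in a fixed neighborhood of some $\tau_j$. Then (A.1) gives $\|g-f\|^2\ge cn$, which proves the first statement.

The maxima of $\Lambda_e$ over $V$ and $V_t$ are $\|Pe\|^2$ and $\|Pe\|^2+\langle e,u_t\rangle^2$. They are attained at vectors of norm at most $|e|_*$. The upper bounds follow from Lemma 1(c) and (2). For the lower bounds, apply Lemma 1(b) and (2) to the rounded version of $f$, adding the knot $t$ with coefficient zero in the second case. ∎

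### Proof of Lemma 3

Let $S(s)$ be the largest absolute sum of errors over an interval of length at most $s$ with an endpoint in $\{\tau_0,\dots,\tau_{\kappa+1}\}$. Doob's inequality gives $ES(s)^4\le C(ns)^2$ for $s\ge1/n$. Over any range of such $s$ covered by $O(\log L)$ dyadic intervals, it follows that

$$\sup_s S(s)^2/(ns)=O_p(\sqrt{\log L}).$$

(a) Let $v\in V$ agree with $g-f$ outside the $W$-neighborhoods of the true joinpoints. By (A.1), each affine piece of $v$ is $O(L^2n^{-1/2})$ on all of $[0,1]$.

Suppose that $g$ has two knots $t<t'$ at $\tau_j$. Form the function that follows the left line of $f$ up to $t$, follows its right line from $t'$, and interpolates between them. Let $\phi_j$ be its difference from $f$ in this neighborhood, and zero elsewhere.

If there is only one knot, continuity forces it to lie within $O(L^2n^{-1/2})$ of $\tau_j$, and we put $\phi_j=0$. In both cases, $g-f-\phi_j$ and $v$ are $O(L^2n^{-1/2})$ in the neighborhood. Their norms there are $\tilde O(n^{-1/6})$, so (2) gives, w.h.p.,

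$$\Lambda_\epsilon(g-f)\le\|P\epsilon\|^2+\sum_j\Lambda_\epsilon(\phi_j)+o(1).$$

A nonzero $\phi_j$ is a triangle with breakpoints $t,t',\tau_j$. Its base has length $s\le2W$, and its absolute height is $a\le|\delta_j|s$. Summation by parts gives $|\langle\epsilon,\phi_j\rangle|\le CaS(s)$.

If $s\le n^{-1/3}$, then $\Lambda_\epsilon(\phi_j)\le Cn^{-1/3}S(n^{-1/3})=O_p(1)$. Otherwise

$$\Lambda_\epsilon(\phi_j)\le CaS(s)-cnsa^2\le CS(s)^2/(ns).$$

The range $n^{-1/3}\le s\le2W$ is covered by $O(\log L)$ dyadic intervals.

(b) By Lemma A.1(b), $u_t$ is within $\tilde O(n^{-1/2})$ of $r_t/\|r_t\|$. Also $|\langle\epsilon,r_t\rangle|/\|r_t\|\le CS(d_t)/\sqrt{nd_t}$. The range $1/n\le d_t\le L^4/n$ is again covered by $O(\log L)$ dyadic intervals. ∎

### Proof of Lemma 4

Let $\psi_t$ be the normalized residual of $r_t$ after projection onto $V$ in $L^2[0,1]$. It is supported on the segment containing $t$.

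On a segment rescaled to $[0,1]$, the unnormalized residuals at $s\le t$ have inner product

$$s^2(1-t)^2(3t-s-2st)/6. \tag{A.2}$$

To check this, use the disjointly supported representatives $(s-x)^+$ and $(x-t)^+$, and subtract their projections on $1$ and $\sqrt{12}(x-1/2)$. After normalization, (A.2) becomes $(3\theta^{1/2}-\theta^{3/2})/2$ with $\theta=s(1-t)/\{t(1-s)\}$. Hence, for a Brownian motion $\mathbb B$, the integrals $\int\psi_t\,d\mathbb B$ define processes $X_j$ with the stated law.

The supremum and total variation of $\psi_t$ are $O(d_t^{-1/2})$. Put $a_t=n^{-1/2}(\psi_t(x_i))_i$. The Riemann sum bound for functions of bounded variation gives

$$\|a_t\|^2=1+O(1/(nd_t)),\qquad\|Pa_t\|=O(1/(nd_t)).$$

Since $u_t$ is the normalization of $(I-P)a_t$, we have $\|u_t-a_t\|=O(L^{-4})$. Thus $|\langle\epsilon,u_t-a_t\rangle|=O(L^{-2})$ w.h.p.

By Komlós et al. (1976), $\mathbb B$ can be chosen so that

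$$\sup_{0\le x\le1}\Big|\sum_{i\le nx}\epsilon_i-\sqrt n\,\mathbb B(x)\Big|=O_p(L).$$

Integration by parts bounds $|\langle\epsilon,a_t\rangle-\int\psi_t\,d\mathbb B|$ by $O_p(L)(nd_t)^{-1/2}=O_p(1/L)$, uniformly in $t$. ∎

### Proof of Lemma 5

We need two stability properties of $U$ at a regular $e$.

First, if $|z|_*\le1$, then $|U(e+z)-U(e)|\le CL^2|z|_*$. Indeed, both maximizers are near $f$, and $\|Pz\|\le|z|_*$.

Second, if $v\in V$ and $\|v\|=O(L^2)$, then $U(e+v)=U(e)+\tilde O(n^{-1/6})$. To see this, write

$$U(e)=\|(I-P)e\|^2-\min_{g\in M_k}\|f+e-g\|^2.$$

Adding $v$ leaves the first term unchanged. Lemma 1(b) and (2) show that it increases the minimum by at most $\tilde O(n^{-1/6})$. The same argument with $e+v$ and $-v$ gives the reverse bound.

W.h.p. both $\epsilon$ and $\Pi\epsilon$ are regular. By Lemma 1(c), $\hat f-f=v+\zeta$ with $v\in V$, $\|v\|=O(L^2)$ and $\|\zeta\|=\tilde O(n^{-1/6})$. Let $v_0$ be $v$ minus its mean. Then

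$$\hat f+\Pi(y-\hat f)=f+\Pi\epsilon+v_0+z,\qquad z=\zeta-\Pi\zeta-\Pi v_0.$$

Since $\|v_0\|_\infty=\tilde O(n^{-1/2})$, Lemma A.2, applied conditionally on $\epsilon$, gives $|z|_*=\tilde O(n^{-1/6})$ w.h.p.

By Lemma 2 and the two stability properties, the values of $RSS_\kappa-RSS_k$ for the original and permuted data are $U(\epsilon)$ and $U(\Pi\epsilon)$, up to $\tilde O(n^{-1/6})$. Both are $O(L^4)$. Since $\|v_0+z\|=O(L^2)$, both data sets have $RSS_\kappa/n=1+\tilde O(n^{-1/2})$ w.h.p. The lemma follows. ∎

### Proof of Lemma 6

Put $\gamma=n^{-1/3-1/100}$. The family $\mathcal F$ has two parts.

- Take the $O(L)$ vectors of Lemma A.1(c), each with $s=L^{-3}$.
- For $1\le j\le\kappa$, take the blocks $H=(\tau_j+i\gamma,\tau_j+(i+1)\gamma]$, with $i$ an integer, that meet the $W$-neighborhood of $\tau_j$. Let $\chi_H$ be the normalized indicator of $H$, and let $u_H$ be the normalization of $(I-P)\chi_H$. Include $u_H$ with $s=n^{-3/100}$.

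There are $\tilde O(n^{1/100})$ blocks, so $\sum\sqrt s\to0$. Lemma A.1(b) gives $\|u_H-\chi_H\|=O(n^{-1/6})$.

Suppose that $\epsilon$ is regular. Let $\hat g$ be the fit in $M_k$, and put $h=\hat g-f$. Keeping this fit after a perturbation of $\epsilon$ gives

$$\max_\pm G_k(\epsilon\pm su)\ge G_k(\epsilon)+2s|\langle h,u\rangle|. \tag{A.3}$$

Next, let $z$ be a unit vector with $\langle z,u\rangle=\theta$. The average of the two values $\Lambda_{\epsilon\pm su}(h\pm s\theta z)$ is $\Lambda_\epsilon(h)+s^2\theta^2$. If both $\hat g\pm s\theta z$ differ from elements of $M_k$ by vectors in $\mathcal L$ of norm at most $\xi\le1$, then (2) gives

$$\max_\pm G_k(\epsilon\pm su)\ge G_k(\epsilon)+s^2\theta^2-CL^2\xi. \tag{A.4}$$

*Case 1: $\hat g$ has a remote knot $t$.* Take $z=u_t$ and a pair from the first part of $\mathcal F$ with $\theta\ge1/2$. Lemma 1(b) gives $\xi=O(L^{-13})$. The gain in (A.4) is at least $L^{-6}/4-O(L^{-11})$, which exceeds $4\eta$.

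From now on, suppose that there is no remote knot. By Theorem 1 and Lemma 2, $G_k(\epsilon)\ge G_{\kappa+1}(\epsilon)\ge\log L$ w.h.p. Lemma 3(a) then shows that, outside an event of vanishing probability, some $\tau_j$ has $p\ge3$ knots within distance $W$. Consider these knots.

*Case 2: they span a length $b\ge\gamma$.* Let $z$ be the nonnegative triangle of unit norm whose breakpoints are the two extreme knots and one intermediate knot. Then $\xi=0$.

By Lemma A.1(a), $\sum_iz_i\ge1/\|z\|_\infty\ge c\sqrt{nb}$. The support meets at most $3b/\gamma$ blocks, so some block has $\langle z,\chi_H\rangle\ge c\sqrt{\gamma/W}$. The same bound holds for $u_H$ with a smaller $c$. The gain in (A.4) is at least $cn^{-7/100}L^{-22}$, which exceeds $4\eta$.

*Case 3: none of them is within $2\gamma$ of $\tau_j$.* On one side of $\tau_j$, the function $h$ is affine over two adjacent blocks, with absolute slope at least $|\delta_j|/2$. Its two block averages differ by at least $c\gamma$. One of the blocks therefore has

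$$|\langle h,u_H\rangle|\ge c\sqrt{n\gamma^3}-\tilde O(n^{-1/6}).$$

The gain in (A.3) is at least $cn^{-9/200}$, which exceeds $4\eta$.

*Case 4: all of them are within $3\gamma$ of $\tau_j$.* This covers the remaining possibilities. We show that its probability tends to zero for each $j$ and $p$, by moving the whole cluster to nearby positions.

Fix an integer $N$. Let $I_0$ be an interval of length at most $7\gamma$ that contains $[\tau_j-3\gamma,\tau_j+3\gamma]$ and has design points as endpoints. For $1\le i\le N+1$, choose $b_i=n^{-1/3}L^{-i}+O(1/n)$ so that $\tau_j+b_i$ is a design point. For $1\le i\le N$, let $I_i$ be the translate of $I_0$ that starts there.

Let $\Gamma_i$ be the supremum of $\Lambda_\epsilon(\phi)$ over continuous piecewise affine $\phi$ that have $p$ admissible knots in $I_i$ and vanish outside their extreme knots. For large $n$, the variables $\Gamma_0,\dots,\Gamma_N$ are independent and identically distributed. For regular $\epsilon$, only $\phi$ of norm $O(L^2)$ matter.

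Let $g_-$ and $g_+$ be the lines followed by $\hat g$ on the two sides of the cluster. There is no remote knot, so (A.1) shows that they differ from the corresponding lines of $f$ by $O(L^2n^{-1/2})$. Let $g^\circ$ be $\hat g$ with the cluster replaced by a switch from $g_-$ to $g_+$ at $\tau_j$, possibly with a jump.

Subtract from $\hat g$ its chord between the extreme knots of the cluster. This gives a function $\phi$ allowed in $\Gamma_0$. The remainder $\hat g-g^\circ-\phi$ is $O(\gamma)$ and is supported on $I_0$. Also, $g^\circ-f$ has norm $\tilde O(n^{-1/6})$ on the $W$-neighborhood of $\tau_j$. By (2),

$$G_k(\epsilon)\le\Lambda_\epsilon(g^\circ-f)+\Gamma_0+\tilde O(n^{-1/200}). \tag{A.5}$$

Conversely, take $\phi$ allowed in $\Gamma_i$, with $i\ge1$ and $\|\phi\|=O(L^2)$. Follow $g_-$ up to its first knot and $g_+$ from its last knot, interpolate between them, and add $\phi$. With the rest of $\hat g$ unchanged, this gives an element of $M_k$. It equals $g^\circ+\omega_i+\phi+\zeta_i$, where

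$$\omega_i=-\delta_j(x-\tau_j)1\{\tau_j<x<\tau_j+b_i\},$$

$$\|\zeta_i\|\le Cb_i\sqrt{n\gamma}+CL^2\sqrt{b_i}=O(n^{-1/200}).$$

The supports of $\omega_i$ and $\phi$ are disjoint. Optimality of $\hat g$ and (A.5) therefore imply

$$\Gamma_i+2\langle\epsilon,\omega_i\rangle-\|\omega_i\|^2\le\Gamma_0+\tilde O(n^{-1/200}),\qquad1\le i\le N. \tag{A.6}$$

Here $\|\omega_i\|$ has exact order $L^{-3i/2}$. It tends to zero but dominates the error term.

Let $Y_i$ be the part of $\langle\epsilon,\omega_i\rangle/\|\omega_i\|$ contributed by $x>\tau_j+2b_{i+1}$. The omitted part has variance $o(1)$. The variables $Y_1,\dots,Y_N,\Gamma_0,\dots,\Gamma_N$ use disjoint observations and so are independent. By Lindeberg's theorem, $Y_i\to N(0,1)$ in law, so eventually $P(Y_i>1)\ge1/7$.

Outside an event of vanishing probability, (A.6) excludes any $i$ with both $\Gamma_i\ge\Gamma_0$ and $Y_i>1$. By exchangeability, $Q=\#\{i\ge1:\Gamma_i\ge\Gamma_0\}$ stochastically dominates the uniform law on $\{0,\dots,N\}$. The probability of Case 4 is thus at most

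$$E(6/7)^Q+o(1)\le7/(N+1)+o(1).$$

Since $N$ is arbitrary, it tends to zero. ∎

### Proof of Lemma 7

Let $h(e)$ be the fit in $M_k$ to $f+e$, minus $f$. Fix $(u,s)\in\mathcal F$. For a fixed permutation $\Pi$, let $A_\Pi$ be the set of $e$ that are steep for $(u,s)$, satisfy $|U(e)-U(\Pi e)|\le\eta$, and satisfy

$$|\Pi e|_*\le L^2,\qquad|\langle\Pi u,h(\Pi e)\rangle|\le n^{-1/3},\qquad\|P\Pi u\|\le n^{-1/3}. \tag{A.7}$$

We first check that (A.7) holds for the random pair $(\epsilon,\Pi)$. Since $u$ has sum zero, $E\langle\Pi u,z\rangle^2\le\|z\|^2/(n-1)$ for fixed $z$. The vector $\Pi\epsilon$ is independent of $\Pi$ and has the law of $\epsilon$. Condition on it and apply Chebyshev's inequality. On $\{|\Pi\epsilon|_*\le L^2\}$, the last two conditions fail with probability $\tilde O(n^{-1/3})$. Hence w.h.p. (A.7) holds for all pairs in $\mathcal F$ at once. By Lemma 6, it now suffices to prove $P(\epsilon\in A_\Pi)\le C\sqrt s$ for each fixed $\Pi$.

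Suppose that $e$ and $e'=e+\lambda u$ both lie in $A_\Pi$, with $|\lambda|\le1$. Then

$$G_k(\Pi e')\ge G_k(\Pi e)+2\lambda\langle\Pi u,h(\Pi e)\rangle,$$

and the analogous inequality holds with $e$ and $e'$ exchanged. By (A.7), $|U(\Pi e)-U(\Pi e')|\le CL^2n^{-1/3}\le\eta$. Since $u\perp V$, it follows that

$$|G_k(e)-G_k(e')|=|U(e)-U(e')|\le3\eta. \tag{A.8}$$

Put $N=\lfloor s^{-1/2}\rfloor$. For any $e$, at most two of the points $e+isu$, $1\le i\le N$, lie in $A_\Pi$. Suppose there were three. The two neighbors of the middle one, at distance $s$, lie on the closed segment joining the outer two. The function $G_k$ is convex, being a maximum of affine functions. By (A.8), its values at these neighbors exceed its value at the middle point by at most $3\eta$. This contradicts steepness.

Assumption 2 gives

$$\int\{\sqrt{q(x-a)}-\sqrt{q(x)}\}^2dx\le\frac{a^2}{4}\int\frac{(q')^2}{q}.$$

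Squared Hellinger distance is subadditive over products. The total variation distance between the laws of $\epsilon$ and $\epsilon+\lambda u$ is therefore at most $C|\lambda|$. Consequently,

$$P(\epsilon\in A_\Pi)\le\frac1N\sum_{i=1}^NP(\epsilon+isu\in A_\Pi)+CNs\le\frac2N+CNs\le C'\sqrt s.$$

Summing over $\mathcal F$ completes the proof. ∎
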